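# Beyond MLE with Two References: An Exponential Separation for Learning the Most Probable Sentence

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-ended text generation asks for the most probable sentence, whereas maximum likelihood estimation (MLE) fits the whole distribution. Convex learning (Shao et al., 2023) aims at the mode directly, but suffers from vanishing gradients. We study whether any method can avoid both costs, for n-gram sources whose tables vary arbitrarily with the prompt.

Suppose the mode is at least twice as probable as every other sentence, and its n-grams have probability inverse-polynomial in the length $T$. Suppose also that a finite class contains a model that outputs the mode together with these n-gram probabilities. With one reference per prompt, every learner needs $\Omega(T2^T)$ prompts in the worst case, even for bigrams on 34 tokens. On these instances convex learning is optimal up to a constant factor. With two independent references, minimizing an explicit loss needs a number of prompts that is polynomial in $T$ and logarithmic in the class size.

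We then allow $r$ references and a relative error $\Delta\le 1/8$ in the predicted probabilities. Fix $r$, and assume that the n-gram probabilities of all candidate outputs exceed a small constant. The best attainable worst-case excess negative log-likelihood is then $\Theta(T\Delta^{2\lfloor r/2\rfloor})$. These results are statistical and make no claim about the cost of optimization.

## 1 Introduction

A translation or summarization system is usually expected to return one good sentence. The natural target is the mode of the data distribution given the input. The standard route to it is indirect: fit the distribution by MLE, then search for a likely sentence. Non-autoregressive models often add a further step and are distilled from the results of that search [9, 5].

Shao et al. [1] argued that estimating the distribution is unnecessary. They showed that replacing the logarithm in MLE by a convex function makes the optimal prediction one-hot at the mode. They also identified the price: the gradient is proportional to the probability of a whole sentence, which is exponentially small. Their practical method therefore weakens the convexity, and in translation it starts from an MLE model. This leaves the underlying question open. Can some other objective learn the mode from a reasonable amount of data without modelling the distribution?

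For arbitrary distributions the answer is negative for a simple reason, since the mode may be an isolated sentence that never appears in the data. The question has content when the source is structured enough that MLE followed by search works. We therefore study sources with known contexts, such as n-gram sources. The learner's models output a sentence and $2T$ *confidences*, which are the claimed probabilities of that sentence's own n-grams. They need not describe any other sentence.

In this setting the answer depends on the number of references per prompt. For bigram sources whose mode is clearly separated and has local probabilities $\Omega(1/T)$, we prove the following bounds. The dependence on accuracy and class size is suppressed.

| The class contains a correct model of | References | Prompts |
|---|---|---|
| the whole distribution | 1 | $\mathrm{poly}(T)$ suffice (Proposition 1) |
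| the mode and its confidences | 1 | $\Omega(T2^T)$ can be necessary (Theorem 1) |
| the mode and its confidences | 2 | $\mathrm{poly}(T)$ suffice (Theorem 3) |

The first row is standard. The second holds for every algorithm, so no change of loss, reward or teacher avoids it. The third uses a new *paired loss*, in which the second reference checks the confidences. When they are correct, the expected loss equals the negative log-likelihood of the model's output under the data.

Finally, we give matching upper and lower bounds for inexact confidences and any fixed number of references, provided all candidate sentences consist of sufficiently frequent n-grams. References count in pairs: a third does not improve the order of the worst-case error, but a fourth does.

## 2 Preliminaries

### 2.1 Maximum Likelihood and Convex Learning

Sentences belong to $\mathcal X=\mathcal V^T$, where $\mathcal V$ is finite and $T\ge3$. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

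Given a data distribution $p$ and a model distribution $q$, Shao et al. consider the loss $-\mathbb E_{x\sim p}f(q(x))$. The choice $f=\log$ gives MLE. Convex learning takes $f$ strictly increasing and convex on $[0,1]$. If $q$ is one-hot at $y$, the loss on a reference $x$ is
$$-f(0)-\big(f(1)-f(0)\big)\mathbf 1\{x=y\}.$$
On deterministic models, convex learning therefore maximizes the number of exact matches.

### 2.2 Text Sources

Fix context maps $\varphi_1,\dots,\varphi_T$. A *source* is a distribution of the form
$$p(x)=\prod_{t=1}^T P_t\big(x_t\mid\varphi_t(x_{<t})\big).$$
For an n-gram source, the context consists of the last few tokens. For a *bigram source*, it is the previous token. The tables $P_t$ may depend on $t$.

Each sentence $y$ determines $2T$ events,
$$E_{2t-1}(y)=\{x:\varphi_t(x_{<t})=\varphi_t(y_{<t})\},\qquad E_{2t}(y)=E_{2t-1}(y)\cap\{x:x_t=y_t\}.$$
We call $u_j=p(E_j(y))$ the *local probabilities* of $y$. When they are all positive, $u_{2t}/u_{2t-1}$ is the $t$-th factor of $p(y)$, so
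$$\log p(y)=\sum_{j=1}^{2T}(-1)^j\log u_j.\tag{1}$$

For $0<\tau\le 1/2$, we call $y$ *$\tau$-covered* if every $u_j\ge\tau$. A covered sentence may be exponentially rare, although each of its pieces is common. Throughout, $\Lambda=1+\log(1/\tau)$.

## 3 Approach

We first describe the learning problem and then treat one reference and several references in turn. All proofs are in Appendix A.

### 3.1 Learning Framework

Prompts $c$ are drawn from a distribution $D$ on a finite set, and each has a data distribution $p_c$. The training set consists of $n$ independent prompts, each with $r$ references drawn independently from $p_c$.

A *prediction* is a pair $(y,\lambda)$, with a sentence $y$ and confidences $\lambda\in[\tau,1]^{2T}$. Its relative errors are
$$e_j=u_j/\lambda_j-1.$$
It is *$\Delta$-accurate* if all $|e_j|\le\Delta$, and *exact* if $\lambda=u$.

A *model* maps prompts to predictions, and $\mathcal H$ is a finite class of models. A *learner* is any possibly randomized algorithm that knows $D$ and $\mathcal H$. It returns a map $\hat y$ from prompts to sentences, which need not come from $\mathcal H$.

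**Assumption 1 (Known Contexts).** Every $p_c$ is a source with the given context maps. Its tables may depend on $c$ arbitrarily.

**Assumption 2 (Realizable Mode).** Every $p_c$ has a $\tau$-covered sentence $y^*(c)$ that is at least twice as probable as any other. Some $h^*\in\mathcal H$ outputs $y^*(c)$ with exact confidences for every $c$.

Assumption 2 does not restrict the other models, which may output impossible sentences with false confidences. We measure performance by
$$\mathrm{err}(\hat y)=\Pr_{c\sim D}[\hat y(c)\ne y^*(c)],\qquad \mathrm{NLL}(\hat y)=\mathbb E_{c\sim D}[-\log p_c(\hat y(c))].$$

For comparison, we record what MLE achieves when the whole distribution can be modelled.

**Proposition 1.** *Suppose Assumption 1 and the first sentence of Assumption 2 hold. Let $\mathcal P$ be a finite class of maps from prompts to sources that contains $c\mapsto p_c$. Fit $\hat q\in\mathcal P$ by MLE with $r=1$, and output the most $\hat q_c$-probable sentence among those that are $\tau/2$-covered under $\hat q_c$ (any sentence if there is none). Then*
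$$\mathbb E\,\mathrm{err}\le 3200\,T^2\tau^{-2}(1+\log|\mathcal P|)/n.$$

### 3.2 Learning with One Reference

If the class describes only the mode, the structure of the source no longer helps in the worst case.

**Theorem 1.** *Let $r=1$.*

*(a) Under Assumption 2, if $p_c(y^*(c))\ge\mu$ for all $c$, then convex learning over $\mathcal H$ satisfies*
$$\mathbb E\,\mathrm{err}\le \frac{12(1+\log|\mathcal H|)}{n\mu}.$$

*(b) Let $\mu=2^{-T}/(2T)$ and $\tau=1/(64T)$. For every integer $d\ge1$ and $0<\varepsilon\le1/8$, there are $D$ and $\mathcal H$, with $|\mathcal H|=2^d$, such that the following holds. For every learner using*
$$n\le \frac{d}{36\,\varepsilon\mu}$$
*prompts, there are bigram sources on 34 tokens that satisfy Assumptions 1 and 2, have mode probability $\mu$, and give $\mathbb E\,\mathrm{err}\ge2\varepsilon$.*

Part (a) is the usual fast rate under a margin condition [11]. Together, the two parts give sample complexity $\Theta(T2^T\log|\mathcal H|/\varepsilon)$ on these instances. Waiting for exact matches is thus optimal, and the weak training signal of convex learning is a property of the problem.

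The proof uses many prompts, so that prompts rarely repeat. A related obstruction already appears for a single prompt with unlimited data, which is the setting analysed in [1]. Call an output *$\gamma$-optimal* if its expected loss is within $\gamma$ of the infimum.

**Theorem 2.** *For every integer $1\le W\le2^T$, there are bigram sources $p_\sigma$ on $W+33$ tokens, indexed by $\sigma\in\{-1,0,1\}^W$, with the following property. Let $\Theta$ be any output space with a decoder $\Theta\to\mathcal X$, let $\ell:\Theta\times\mathcal X\to[0,1]$ be any loss, and let $\gamma\ge2^{-T}$. Suppose that, for every $p_\sigma$, all $\gamma$-optimal outputs decode to a mode. Then the $2^W$ sources with $\sigma\in\{-1,1\}^W$ have pairwise disjoint sets of $\gamma/2$-optimal outputs, although they share the same unique mode.*

On this family, every bounded single-reference loss faces a dichotomy. Either a wrong sentence is within $2^{-T}$ of optimal, or the optimum determines which of the $2^W$ distributions generated the data.

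### 3.3 Learning with Paired References

#### 3.3.1 The Paired Loss

By (1), correct confidences determine the likelihood of the output. The difficulty is to prevent a model from overstating it. One reference estimates the average error of a confidence, but positive and negative errors can cancel across prompts. Two references estimate its square.

Given a prediction $(y,\lambda)$ and references $x^{(1)},x^{(2)},\dots$, define
$$\rho_j^{(i)}=\frac{\mathbf 1\{x^{(i)}\in E_j(y)\}}{\lambda_j}-1.$$
The *paired loss* with weight $\kappa\ge1$ is
$$\ell_2=-\sum_{j=1}^{2T}(-1)^j\big(\log\lambda_j+\rho_j^{(1)}\big)+\kappa\sum_{j=1}^{2T}\rho_j^{(1)}\rho_j^{(2)}.$$
More generally, for even $s\ge2$, let
$$\ell_s=-\sum_{j=1}^{2T}(-1)^j\Big(\log\lambda_j+\sum_{i=1}^{s-1}\frac{(-1)^{i-1}}{i}\rho_j^{(1)}\cdots\rho_j^{(i)}\Big)+\kappa\sum_{j=1}^{2T}\rho_j^{(1)}\cdots\rho_j^{(s)}.$$

**Lemma 1.** *Let the references be drawn independently from a source $p$.*

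*(a) If $y$ is $\tau$-covered, then*
$$(\kappa-\Lambda)\|e\|_s^s\le\mathbb E\ell_s+\log p(y)\le(\kappa+\Lambda)\|e\|_s^s.$$

*(b) If $\kappa=10T\Lambda$, then every prediction, covered or not, satisfies*
$$\mathbb E\ell_2\ge\min\{-\log p(y),\,T\Lambda\}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $r=2$ and $\kappa=10T\Lambda$.*

*(a) On every prompt, the expected paired loss is uniquely minimized by $y^*(c)$ with exact confidences. Any prediction with a different sentence has excess loss at least $\log2$.*

*(b) Every minimizer of the empirical paired loss over $\mathcal H$ satisfies*
$$\mathbb E\,\mathrm{err}\le\frac{36B^2(1+\log|\mathcal H|)}{n},\qquad B=\frac{60\,T^2\Lambda}{\tau^2}.$$

**Corollary 1.** *On the instances of Theorem 1(b), expected error $\varepsilon$ requires $\Omega(T2^Td/\varepsilon)$ prompts with one reference each. With two references each, $O(T^8(\log T)^2d/\varepsilon)$ prompts suffice.*

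A stochastic generator can use the paired loss by averaging it over its own predictions. By Theorem 3(a), the optimum is one-hot at the mode, which a non-autoregressive model can represent. The loss also escapes the dichotomy of Theorem 2: it has an inverse-polynomial margin on that family and the same minimizer for all $2^W$ sources (Appendix A.6).

#### 3.3.2 Inexact Confidences and More References

We now drop Assumption 2 and compete with any model whose confidences are approximately correct. Write
$$s=2\lfloor r/2\rfloor,$$
with the convention $0^0=1$.

**Theorem 4.** *Suppose Assumption 1 holds and every sentence output by a model in $\mathcal H$ is $\tau$-covered. Let $h\in\mathcal H$ be $\Delta$-accurate on every prompt. For $r\ge2$, every empirical minimizer $\hat h$ of $\ell_s$ over $\mathcal H$, with $\kappa=\Lambda$, satisfies*
$$\mathbb E\,\mathrm{NLL}(\hat h)-\mathrm{NLL}(h)\le4\Lambda T\Delta^s+6\Lambda T\tau^{-s}\sqrt{\frac{2\log|\mathcal H|}{n}}.$$

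For $r=1$, the first term is a trivial upper bound, because a covered sentence has negative log-likelihood at most $\Lambda T$. The next theorem shows that no learner improves the order of this term.

**Theorem 5.** *Let $r\ge1$ and $0<\Delta\le1/8$; if $r=1$, we also allow $\Delta=0$. In each case below there are $D$ and a class of two models such that every learner satisfies the stated bound for some bigram sources and some $h$ meeting the coverage and accuracy hypotheses of Theorem 4.*

*(a) For any $n$, with four tokens, all transition probabilities at least $1/8$, and $\tau=1/32$,*
$$\mathbb E\,\mathrm{NLL}(\hat y)-\mathrm{NLL}(h)\ge\frac{T}{512}\Big(\frac\Delta8\Big)^s.$$

*(b) Let $L=\lfloor(T-1)(\Delta/5)^s/4\rfloor$ and $1\le n\le2^L/(4r)$. With 34 tokens, $\tau=1/(64T)$, and $h$ outputting the unique mode on every prompt,*
$$\mathbb E\,\mathrm{NLL}(\hat y)-\mathrm{NLL}(h)\ge\frac{8^{-s}L}{256}.$$

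Part (a) shows that the obstruction needs neither zero probabilities nor slow mixing. Part (b) shows that it persists when the class contains the true mode, until the number of prompts is exponential in $L$.

**Corollary 2.** *Fix $\tau\le1/32$, and assume Assumption 1 and that all outputs of $\mathcal H$ are $\tau$-covered.*

1. *For fixed $r$ and $0<\Delta\le1/8$, the best worst-case excess NLL over a $\Delta$-accurate model is $\Theta(T\Delta^{2\lfloor r/2\rfloor})$ once $n$ is sufficiently large.*
2. *If the models supply no confidences, then $\Theta(\log T)$ references are necessary and sufficient to guarantee excess NLL $O(1)$ over the best model from $\mathrm{poly}(T)\log|\mathcal H|$ prompts.*

## 4 Related Work

**Mode-seeking Objectives.** Shao et al. [1] characterize unconstrained optima of convex and convex-composition losses. Gushchin et al. [6] analyse a related power loss for factorized models and give conditions under which its optimum produces only valid completions. Both describe population optima of particular losses. Osokin et al. [12] show that exact-match structured prediction is difficult for convex surrogates when the data distribution is unrestricted. Theorem 1 applies to all learners, and to sources on which a correctly specified MLE is efficient.

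**Losses with Several Observations.** The closest earlier work is by Casalaina-Martin et al. [4], who introduced multi-observation elicitation. They show, for example, that two observations elicit the 2-norm of a distribution with one report, while one observation requires a full-dimensional report. We use their principle that two answers cannot be separated when mixtures of the corresponding product distributions coincide. Theorem 2 also uses the convexity of level sets of a loss [10]. The mode of a finite distribution *is* elicitable from one observation, so our separation concerns the sample cost rather than the existence of a loss. Johnson et al. [8] use pairs of responses to estimate a model's own error. Amin et al. [2] analyse multiple references as variance reduction for a loss averaged over references. Such averaging leaves the expected loss unchanged, so Theorem 2 still applies to it.

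**Double Sampling and Moment Matching.** Multiplying independent residuals is Baird's double-sampling device [3]. Foster et al. [7] prove a conceptually related barrier in offline reinforcement learning, where realizability and coverage do not suffice for efficient learning. Unbiased polynomial estimators and moment-matching lower bounds are standard in functional estimation [13]. Lemma 4 below is a construction of Prouhet–Tarry–Escott type.

## 5 Conclusion

For sources with known contexts, and a separated, covered mode whose local probabilities can be predicted, a second reference reduces the worst-case cost of learning the mode from exponential to polynomial. With one reference, convex learning is already optimal on our hard instances. We have not studied gradient-based minimization of the paired loss or tested it on natural text. Extending the positive result to unknown context maps remains open.

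## A Proofs

### A.1 Two Standard Tools

**Lemma 2.** *Let $G_h$ be the loss of $h$ minus the loss of $h^*\in\mathcal H$ on one training example. Suppose $\eta,a>0$ satisfy $\mathbb E e^{-\eta G_h}\le e^{-a\,\mathrm{err}(h)}$ for all $h\in\mathcal H$. Then every empirical minimizer has $\mathbb E\,\mathrm{err}\le(1+\log|\mathcal H|)/(an)$.*

*Proof.* If $h$ is selected, its $n$ values of $G_h$ have a nonpositive sum. By Markov's inequality, this has probability at most $e^{-an\,\mathrm{err}(h)}$. Hence $\Pr[\mathrm{err}>z]\le\min\{1,|\mathcal H|e^{-anz}\}$. Integrate over $z\ge0$. ∎

**The idealized experiment.** Our lower bounds draw the sources of different prompts independently from specified priors. Replace every prompt by $M$ equally likely copies, with the same model outputs and independently drawn sources. Among the training prompts and one test prompt, a repetition has probability at most $(n+1)^2/M$.

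Outside this event, the experiment can be coupled exactly with an *idealized experiment*, in which every occurrence of a prompt receives a fresh source. The expectations of any bounded risk in the two experiments therefore differ by $o(1)$ as $M\to\infty$, uniformly over learners. A lower bound on average over sources then gives a fixed choice of sources with at least that risk.

### A.2 Proof of Proposition 1

Fix $q\in\mathcal P$ and a prompt with $\mathrm{TV}(p_c,q_c)\le\tau/(40T)$. If $y$ is $\tau/2$-covered under $q_c$, its local probabilities under $p_c$ and $q_c$ have ratios within $1/(20T)$ of one. By (1),
$$|\log p_c(y)-\log q_c(y)|\le1/5.$$
The mode is such a sentence. The decoded sentence thus has log-probability at least $\log p_c(y^*)-2/5$. Since $2/5<\log2$, it is the mode. Markov's inequality gives
$$\mathrm{err}(q)\le1600T^2\tau^{-2}\,\mathbb E_c\mathrm{TV}(p_c,q_c)^2.$$
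For $G_q=\log(p_c(x)/q_c(x))$, we have
$$\mathbb Ee^{-G_q/2}=\mathbb E_c\sum_x\sqrt{p_c(x)q_c(x)}\le1-\tfrac12\mathbb E_c\mathrm{TV}(p_c,q_c)^2.$$
Apply Lemma 2 with $a=\tau^2/(3200T^2)$. ∎

### A.3 Track Sources

The vocabulary of a *track source* consists of some track tokens, 16 opening tokens and 16 closing tokens. Each track token $X$ has an entry probability $\beta_X$, with $\sum_X\beta_X=1/(2T)$. It also has perturbations $\delta^X_t\in[-3/4,3/4]$ for $1\le t<T$. The source is the following bigram source.

- The first token, and any token following an opening token, equals $X$ with probability $\beta_X$. With the remaining probability it is a uniform opening token.
- A track token $X$ at position $t$ is repeated with probability $(1+\delta_t^X)/2$. Otherwise a uniform closing token follows.
- A closing token is followed by a uniform closing token.

Write $X^T$ for the constant sentence and $p^0$ for the source with all perturbations zero. The *base confidences* of $X^T$ are its local probabilities under $p^0$. We have
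$$p(X^T)=\beta_X2^{1-T}\prod_{t<T}(1+\delta^X_t).$$
To *twist* track $X$ by $\sigma\in\{-1,0,1\}$ means to set $\delta^X_1=3\sigma/4$ and $\delta^X_{T-1}=-3\sigma/4$, with its other perturbations zero.

**Lemma 3.**

*(i) Any sentence other than $X^T$ that contains $X$ has probability at most $p(X^T)/2$. A sentence without track tokens has probability at most $16^{-T}$. A sentence with two different track tokens has probability zero.*

*(ii) The sentence $X^T$ is $\beta_X/16$-covered. If all $|\delta_t^X|\le\eta\le1/6$, its base confidences are $5\eta$-accurate.*

*(iii) A twist by $\pm1$ multiplies $p(X^T)$ by $7/16$. The average of the two twisted sources is at total variation distance $\frac9{16}p^0(X^T)$ from the source in which $X$ is untwisted.*

*Proof.* (i) A sentence of positive probability consists of opening tokens, possibly followed by one run of a track token and then closing tokens. Compared with $X^T$, each non-track token replaces a repetition factor of at least $1/8$ by a factor of at most $1/16$. The three claims follow.

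(ii) Put $\beta=\beta_X$ and $a_t=p(x_t=X)$. The probability of entering $X$ at position $t$ is
$$I_t=\beta\big(1-1/(2T)\big)^{t-1}\in[\beta/2,\beta].$$
Thus $a_1=\beta$ and $a_{t+1}=a_t(1+\delta_t^X)/2+I_{t+1}$. The local probabilities of $X^T$ are $1$, $\beta$, and the numbers $a_t$ and $a_t(1+\delta^X_t)/2$ for $t<T$. All are at least $\beta/16$.

Let $a_t^0$ be the unperturbed values and $z_t=a_t/a_t^0-1$. Since $a_t^0\le2\beta$,
$$z_{t+1}=w_t\big((1+z_t)(1+\delta_t^X)-1\big),\qquad w_t=\frac{a_t^0/2}{a_t^0/2+I_{t+1}}\le\frac23.$$
If $|z_t|\le3\eta$, then $|(1+z_t)(1+\delta_t^X)-1|\le4\eta+3\eta^2\le4.5\eta$, so $|z_{t+1}|\le3\eta$. As $z_1=0$, all relative errors are at most $5\eta$.

(iii) The first claim is $(1+3/4)(1-3/4)=7/16$. The probability of a sentence is affine in $\sigma$ unless it begins with $T-1$ copies of $X$. Among those sentences, averaging lowers the probability of $X^T$ by $\frac9{16}p^0(X^T)$. It raises the probabilities of the 16 sentences that end in a closing token by the same total amount. ∎

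The *two-track source* has tracks $A$ and $B$, with $\beta_A=\beta_B=1/(4T)$, and uses 34 tokens. Both constant sentences are $1/(64T)$-covered and have unperturbed probability $\mu=2^{-T}/(2T)$. For any perturbations,
$$p(X^T)\ge2\cdot8^{-T}/T\ge2\cdot16^{-T}.\tag{2}$$

### A.4 Proof of Theorem 1

(a) Let $y_h(c)$ be the sentence output by $h$, and let $G_h=\mathbf 1\{x=y^*(c)\}-\mathbf 1\{x=y_h(c)\}$. Put $P_\pm=\Pr[G_h=\pm1]$. Then $P_+\ge\mu\,\mathrm{err}(h)$ and $P_-\le P_+/2$. Hence
$$\mathbb E2^{-G_h/2}=1-(1-2^{-1/2})P_++(2^{1/2}-1)P_-\le1-P_+/12.$$
Apply Lemma 2 with $a=\mu/12$.

(b) For $X\in\{A,B\}$, let $\pi_X$ be the following prior on two-track sources. Track $X$ is unperturbed, and the other track is twisted by a uniform sign.

By Lemma 3 and (2), every such source has mode $X^T$, with probability $\mu$ and a margin of at least a factor two. Its base confidences are exact. By Lemma 3(iii), the average sources under $\pi_A$ and $\pi_B$ are within $9\mu/8$ in total variation.

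Give each of the prompts $1,\dots,d$ probability $8\varepsilon/d$, and give prompt $0$ the remaining probability. For $w\in\{A,B\}^d$, set $w_0=A$. Let $h_w$ output, on prompt $i$, the constant sentence of track $w_i$ with its base confidences. These models form $\mathcal H$. Choose $w$ uniformly, split the prompts into copies as in A.1, and draw the source of each copy of $i$ from $\pi_{w_i}$. Assumption 2 holds with $h^*=h_w$.

In the idealized experiment, changing one coordinate $w_i$ changes the law of the training set by at most
$$n\cdot\frac{8\varepsilon}{d}\cdot\frac{9\mu}{8}\le\frac14$$
in total variation. On a test copy of prompt $i\ge1$, any learner therefore errs with probability at least $(1-1/4)/2=3/8$. Its expected error is at least $3\varepsilon$. For large $M$, the error in the actual experiment is at least $2\varepsilon$. ∎

### A.5 Proof of Theorem 2

Use tracks $A,X_1,\dots,X_W$, with
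$$\beta_A=\frac1{2T(2W+1)},\qquad\beta_{X_j}=2\beta_A.$$
In $p_\sigma$, leave $A$ unperturbed and twist $X_j$ by $\sigma_j$. Then
$$p_\sigma(A^T)=\mu':=\frac{2^{-T}}{T(2W+1)}\ge2\cdot16^{-T}.$$
Also, $p_\sigma(X_j^T)$ equals $7\mu'/8$ if $\sigma_j=\pm1$, and $2\mu'$ if $\sigma_j=0$. By Lemma 3(i), $A^T$ is the unique mode when $\sigma$ has no zero. Otherwise $A^T$ is not a mode.

Suppose $\theta$ is $\gamma/2$-optimal for two distinct sign vectors $\sigma$ and $\sigma'$. Then it decodes to $A^T$, and it is $\gamma/2$-optimal for $(p_\sigma+p_{\sigma'})/2$. The vector $\bar\sigma=(\sigma+\sigma')/2$ has a zero. Each sentence involves at most one track, so Lemma 3(iii) gives
$$\mathrm{TV}\Big(\frac{p_\sigma+p_{\sigma'}}2,\ p_{\bar\sigma}\Big)\le W\cdot\frac9{16}\cdot2\mu'\le\frac{2^{-T}}4.$$
The loss lies in $[0,1]$, so replacing the average by $p_{\bar\sigma}$ changes any excess loss by at most $2^{-T}/2\le\gamma/2$. Thus $\theta$ is $\gamma$-optimal for $p_{\bar\sigma}$ but does not decode to a mode. This is a contradiction. ∎

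### A.6 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* By independence, $\mathbb E[\rho_j^{(1)}\cdots\rho_j^{(i)}]=e_j^i$. For $z>-1$ and even $s$, define
$$R(z)=\sum_{i=1}^{s-1}\frac{(-1)^{i-1}z^i}{i}-\log(1+z)=\int_0^z\frac{v^{s-1}}{1+v}\,dv\ge0.$$
When all $u_j>0$, we have $\log\lambda_j+\log(1+e_j)=\log u_j$. Equation (1) then gives
$$\mathbb E\ell_s+\log p(y)=\sum_j\big(\kappa e_j^s-(-1)^jR(e_j)\big).\tag{3}$$

(a) Coverage implies $e_j\ge\tau-1$. For $z\ge0$, we have $R(z)\le z^s/s$. For $0<a\le1-\tau$,
$$R(-a)=\sum_{i\ge s}\frac{a^i}{i}\le a^s\Big(\frac1s+\log\frac1{1-a}\Big)\le\Lambda a^s.$$
Substituting in (3) proves (a).

(b) Let $s=2$. If all $e_j\ge-1/2$, then all $u_j>0$ and $R(e_j)\le e_j^2$. In this case (3) gives $\mathbb E\ell_2\ge-\log p(y)$.

Otherwise $\|e\|_2^2\ge1/4$. Using $\lambda_j\in[\tau,1]$ and $|e_j|\le1/4+e_j^2$, we obtain
$$\mathbb E\ell_2\ge-T\log\frac1\tau-\frac T2+(\kappa-1)\|e\|_2^2\ge\frac32T\Lambda+\frac T2-\frac14\ge T\Lambda.\qquad∎$$

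We will also need a uniform bound on the loss. Since $|\rho_j^{(i)}|\le1/\tau$, $\tau\le1/2$ and $\kappa\ge1$,
$$|\ell_s|\le2T\Big(\log\frac1\tau+\sum_{i=1}^{s-1}\tau^{-i}+\kappa\tau^{-s}\Big)\le6T\kappa\tau^{-s}.\tag{4}$$

*Proof of Theorem 3.* Fix a prompt. Let $G$ be the loss of $(y,\lambda)$ minus the loss of the prediction of $h^*$.

(a) By (3) and coverage, the latter prediction has expected loss $-\log p(y^*)\le T\Lambda-T$. If $y\ne y^*$, Lemma 1(b) gives
$$\mathbb EG\ge\min\{\log2,T\}=\log2.$$
If $y=y^*$, Lemma 1(a) gives $\mathbb EG\ge\|e\|_2^2$. This proves (a).

(b) By (4), $|G|\le2B$. We claim that
$$\mathbb EG^2\le6B^2\,\mathbb EG.\tag{5}$$
For $y\ne y^*$, this follows from $4\le6\log2$.

For $y=y^*$, replacing $\lambda_j$ by $u_j$ changes $\log\lambda_j$ and each $\rho_j^{(i)}$ by at most $|e_j|/\tau$. It changes $\rho_j^{(1)}\rho_j^{(2)}$ by at most $2|e_j|/\tau^2$. Therefore
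$$|G|\le4\kappa\tau^{-2}\|e\|_1\le4\kappa\tau^{-2}\sqrt{2T}\,\|e\|_2\le B\|e\|_2,$$
and (5) follows from $\mathbb EG\ge\|e\|_2^2$.

Average over prompts and take $\eta=1/(12B^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $\mathbb EG_h\ge\mathrm{err}(h)\log 2$,
$$\mathbb Ee^{-\eta G_h}\le1-\frac\eta2\mathbb EG_h\le\exp\Big(-\frac{\mathrm{err}(h)}{36B^2}\Big).$$
Lemma 2 completes the proof. ∎

Corollary 1 follows from Theorems 1(b) and 3(b) with $\tau=1/(64T)$.

**The family of Theorem 2.** Take $\tau=\beta_A/16$. Every mode is then $\tau$-covered, and every other sentence has at most $7/8$ of its probability. The argument for (a) gives excess loss at least $\log(8/7)$ for a non-mode, while (4) bounds the loss by a polynomial in $T$ and $W$. For every $\sigma\in\{-1,1\}^W$, the unique minimizer is $A^T$ with its base confidences.

### A.7 Proof of Theorem 4

Let $\mathcal L$ and $\hat{\mathcal L}$ denote the expected and empirical losses. With $\kappa=\Lambda$, Lemma 1(a) gives $\mathrm{NLL}(h')\le\mathcal L(h')$ for every $h'\in\mathcal H$. It also gives
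$$\mathcal L(h)\le\mathrm{NLL}(h)+4\Lambda T\Delta^s.$$
Since $\hat{\mathcal L}(\hat h)\le\hat{\mathcal L}(h)$,
$$\mathbb E\mathcal L(\hat h)-\mathcal L(h)\le\mathbb E\max_{h'\in\mathcal H}\big(\mathcal L(h')-\hat{\mathcal L}(h')\big).$$
By (4) and Hoeffding's lemma, each variable in the maximum is centered and sub-Gaussian with parameter $6\Lambda T\tau^{-s}/\sqrt n$. The expected maximum is at most this parameter times $\sqrt{2\log|\mathcal H|}$. ∎

### A.8 Proof of Theorem 5

We first construct small perturbations that share many moments with a more damaging set of perturbations.

**Lemma 4.** *Let $k\ge0$ be an integer and $0<\Delta\le1/8$, allowing $\Delta=0$ if $k=0$. There are $m\le2\Delta^{-2k}$ and vectors $v\in[-\Delta,\Delta]^m$ and $v'\in[-1/4,1/4]^m$ with equal power sums of all degrees at most $2k+1$, such that*
$$g:=\sum_{i=1}^m\log(1+v_i)-\sum_{i=1}^m\log(1+v'_i)\ge64^{-(k+1)}.$$

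*Proof.* For $k=0$, take $v=(0,0)$ and $v'=(1/4,-1/4)$.

For $k\ge1$, put $N=\lceil k/(16\Delta^2)\rceil$, so that $4k\le N\le5k/(64\Delta^2)$. Let $z_i=i/(16N)$. Then $z_0,\dots,z_k\in[0,\Delta^2]$ and $z_N=1/16$. For every polynomial $P$ of degree at most $k$, Lagrange interpolation gives
$$P(z_N)=\sum_{i=0}^kc_iP(z_i),\qquad c_i=(-1)^{k-i}\binom Ni\binom{N-i-1}{k-i}\in\mathbb Z.$$

Let the multiset $Z$ contain $c_i$ copies of $z_i$ for each positive $c_i$. Let $Z'$ contain $|c_i|$ copies of $z_i$ for each negative $c_i$, together with one copy of $z_N$. These multisets have equal size and equal power sums through degree $k$. Their size is at most
$$\sum_{i=0}^k\frac{N^k}{i!(k-i)!}=\frac{(2N)^k}{k!}\le\Big(\frac{2eN}k\Big)^k\le\Delta^{-2k}.$$

Form $v$ from $Z$, and $v'$ from $Z'$, by replacing each $z$ with the two entries $\pm\sqrt z$. Odd power sums vanish, and even power sums agree through degree $2k$.

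Finally, let $F(z)=-\log(1-z)$. The interpolation remainder formula gives, for some $\xi\in(0,1/16)$,
$$g=F(z_N)-\sum_{i=0}^kc_iF(z_i)=\frac{F^{(k+1)}(\xi)}{(k+1)!}\prod_{i=0}^k(z_N-z_i).$$
Since $F^{(k+1)}(\xi)\ge k!$, $N\ge4k$ and $k+1\le2^k$,
$$g\ge\frac{16^{-(k+1)}(3/4)^k}{k+1}\ge64^{-(k+1)}.\qquad∎$$

Now set $k=\lfloor r/2\rfloor$, so that $s=2k$ and $r\le2k+1$. In both parts, the two models output $A^T$ and $B^T$, with confidences computed at zero perturbation. We choose a *world* $X\in\{A,B\}$ uniformly and let $h$ be the model that outputs $X^T$. The prompts are $M$ equally likely copies, as in A.1.

*Proof of (a).* Use two pairs of tokens, $\{A,A'\}$ and $\{B,B'\}$, with a uniform first token. At position $t$, a token in the pair of $Y\in\{A,B\}$

- is repeated with probability $(1+\delta_t^Y)/2$;
- moves to its partner with probability $1/4-\delta_t^Y/2$;
- moves to each token of the other pair with probability $1/8$.

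For $|\delta_t^Y|\le1/4$, all these probabilities are at least $1/8$. The transition matrices are symmetric, so every position has the uniform marginal. Every sentence is therefore $1/32$-covered. The relative errors of the model for $Y^T$ are zero or equal to some $\delta_t^Y$.

In world $X$, draw each $\delta_t^X$ uniformly from the entries of $v$. Draw each perturbation of the other pair uniformly from the entries of $v'$. Make all draws independent. Then $h$ is $\Delta$-accurate.

The joint probability of $r$ references has degree at most $r$ in each perturbation. By Lemma 4, its expectation is the same in both worlds. In the idealized experiment, the learner's output is thus independent of both the world and the test source.

Let $b$ and $b'$ be the averages of $\log(1+v_i)$ and $\log(1+v_i')$. Averaged over the world and the source, a repetition has log-probability
$$-\log2+\frac{b+b'}2\ge\log\frac38.$$
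Every other transition has log-probability at most $\log(3/8)$. In contrast, each transition of $h$ has expected log-probability $-\log2+b$. The expected excess NLL is therefore at least
$$(T-1)\frac{b-b'}2=\frac{(T-1)g}{2m}\ge\frac{T-1}{256}\Big(\frac\Delta8\Big)^s\ge\frac T{384}\Big(\frac\Delta8\Big)^s.$$
The risk is bounded, so taking $M$ large proves (a). ∎

*Proof of (b).* Apply Lemma 4 with $\Delta/5$ in place of $\Delta$. Then $2mL\le T-1$, and the condition on $n$ implies $L\ge1$.

Use the two-track source. Divide the first $2mL$ transitions into $m$ consecutive segments of length $2L$. Call the first $L$ transitions of each segment its *probes*. All other transitions have zero perturbation.

For each track and each $i\le L$, consider the $m$-tuple formed by the perturbations at the $i$-th probes of the segments. In world $X$, this tuple is a uniform permutation of $v$ on track $X$, and of $v'$ on the other track. The $2L$ permutations are independent.

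For every such source, the log-probability of $X^T$ exceeds that of the other constant track sentence by exactly $Lg$. By Lemma 3 and (2), $h$ outputs the unique mode and is $\Delta$-accurate, and both models output $1/(64T)$-covered sentences. Moreover, a sentence has excess NLL at least $Lg$ unless it contains $X$ and no other track token.

Say that a reference *touches* a segment if it has a track token at the start of one of that segment's probes. A reference that leaves its track never returns. To touch a second segment, it must therefore survive all $L$ unperturbed transitions of the first segment it touches. This has probability at most $2^{-L}$.

Consider $r$ references that each touch at most one segment. Each contributes at most one affine factor involving any given tuple. Their joint probability is thus a product, over tuples, of polynomials of total degree at most $r$.

The expectation of this product factors by independence. Averaging one factor over permutations gives a symmetric polynomial of degree at most $r$, which is determined by the first $r$ power sums. It therefore has the same value at $v$ and at $v'$.

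The averaged laws of $r$ references in the two worlds consequently agree outside an event of probability at most $r2^{-L}$. In the idealized experiment, the training sets are within $nr2^{-L}\le1/4$ in total variation. An output that contains exactly one kind of track token can be read as a guess of the world, and any guess is correct with probability at most $5/8$. So the learner incurs excess NLL at least $Lg$ with probability at least $3/8$.

For large $M$, this probability is at least $1/4$ in the actual experiment. The excess is never negative, because $h$ outputs the mode. Its expectation is therefore at least $Lg/4\ge8^{-s}L/256$. ∎

### A.9 Proof of Corollary 2

The first statement combines Theorem 5(a) with Theorem 4, or with the trivial bound when $r=1$.

For the second, assign confidence $1$ to every event. Each covered sentence is then $(1-\tau)$-accurate. Let $s$ be the smallest even integer at least $\tau^{-1}\log(4\Lambda T)$. The first term in Theorem 4 is at most $1$. Since $\tau$ is fixed, $\tau^{-s}$ is polynomial in $T$, so $\mathrm{poly}(T)\log|\mathcal H|$ prompts make the second term at most $1$ as well.

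Conversely, withholding confidences cannot help a learner. Theorem 5(a) with $\Delta=1/8$ gives excess NLL at least $T\,64^{-r}/512$. This is $O(1)$ only if $r=\Omega(\log T)$. ∎
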